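\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\dist}{\operatorname{dist}}

\title{Coordinate Descent for DC Minimization:\\
Optimality and Convergence from One Averaging Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yuan's optimality hierarchy for Difference-of-Convex (DC) minimization says that
global minimizers are coordinate-wise stationary, coordinate-wise stationary points
are directional points, and directional points are critical. The original proof
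goes through a quadratic growth lemma and assumes \emph{locally bounded
nonconvexity}. We give a short proof that needs neither. It rests on one use of
Jensen's inequality: the $n$ points $x+d_ie_i$ have mean $x+d/n$. The same
inequality gives the linear rate of the associated coordinate descent method under
an error bound, with no potential function, no lower threshold on the proximal
parameter, and a constant at least as good as the original one. The published rate
theorem is false for an arbitrary reference point. We prove the rate under the
hypothesis used in its original proof, and also under the \emph{Luo-Tseng error
bound} for exactly those reference points for which it can hold from every start.
\end{abstract}

\section{Introduction}

We study the DC problem considered by Yuan \cite{Yuan}:
\begin{equation}\label{eq:main}
\bar x\in\arg\min_{x\in\R^n}~F(x)\triangleq f(x)+h(x)-g(x).
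\end{equation}
The standing hypotheses are these. \textbf{\textit{(i)}} The function $f$ is convex
and $C^1$, and there are constants $c_i\ge0$ such that, for all $x$, $\eta$ and $i$,
\begin{equation}\label{eq:lip}
f(x+\eta e_i)\le f(x)+\nabla_if(x)\,\eta+\tfrac{c_i}{2}\eta^2 .
\end{equation}
\textbf{\textit{(ii)}} We have $h(x)=\sum_ih_i(x_i)$, with each
$h_i:\R\to(-\infty,+\infty]$ proper, closed and convex. This includes every finite
separable convex function, as well as bound constraints.
\textbf{\textit{(iii)}} The function $g:\R^n\to\R$ is convex.
\textbf{\textit{(iv)}} A minimizer $\bar x$ exists.

\medskip\noindent\textbf{DC programming.}
Methods that linearize $g$ are usually only guaranteed to reach critical points, at
which descent directions may remain. Pang, Razaviyayn and Alvarado \cite{PRA}
proposed aiming at directional points instead. See \cite{GH} for a recent method
and an account of this line of work.

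\medskip\noindent\textbf{Coordinate descent methods.}
Yuan's method, CD-SNCA, keeps $g$ intact and globally minimizes a nonconvex upper
model of $F$ along one coordinate. Its fixed points are called coordinate-wise
stationary. The main theorem of \cite{Yuan}, the optimality hierarchy (Theorem 5.8
there), places these points between the global minimizers and the directional
points. Theorems 5.11(a) and 5.13 of that paper concern the speed of the method.

\medskip\noindent\textbf{Contributions.}
\textbf{\textit{(i)}} We prove the whole hierarchy in a few lines, without its
bounded nonconvexity hypothesis (see Section \ref{sect:opt}).
\textbf{\textit{(ii)}} We give equally direct proofs of the iteration bound and of
the linear rate of CD-SNCA (see Section \ref{sect:conv}).
\textbf{\textit{(iii)}} We show why the printed rate theorem has to be amended (see
Section \ref{sect:disc} in the Appendix).

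\medskip\noindent\textbf{Notations.}
We write $e_i$ for the $i$-th unit vector, $\|\cdot\|$ for the Euclidean norm,
$\|d\|_c^2=\sum_ic_id_i^2$, and $\partial$ for the convex subdifferential. We put
$F'(x;w)=\lim_{\tau\downarrow0}(F(x+\tau w)-F(x))/\tau$. Stationary points and
iterates always lie in $\dom F=\dom h$. We use two textbook facts
\cite[Theorems 10.1, 23.1, 23.4]{Rock}. First, difference quotients of a convex
function are monotone, so for $x,y\in\dom h$ the derivative $h'(x;y-x)$ exists in
$[-\infty,\,h(y)-h(x)]$. Second, the finite convex function $g$ is continuous and
has a subgradient at every point.

\section{A Motivating Application}\label{sect:app}

\noindent$\bullet$ \textbf{Approximate Sparse Optimization.}
Let $g(x)$ be the sum of the $s$ largest of $|x_1|,\dots,|x_n|$. An instance of the
sparse model in \cite{Yuan} is
\[
\min_x~\tfrac12\|x-b\|^2+\|x\|_1-g(x).
\]
Suppose that $b$ has fewer than $s$ nonzero entries. The objective is nonnegative
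and vanishes only at $b$. If $b_j=0$, then $g(b+\eta e_j)=g(b)+|\eta|$, so $g$ is
not differentiable at the unique minimizer. The hypothesis of Yuan's hierarchy
fails at such a point (see Definition \ref{def:bn} and the remark after it).
Theorem \ref{thm:hier} below covers it.

\section{Related Work}\label{sect:related}

The following arguments are the closest to ours.

\textbf{\textit{(i)}} The original proof. In \cite{Yuan}, summation formulas (Lemma
5.3) and bounded nonconvexity give a quadratic growth estimate (Lemma 5.7), from
which directional stationarity is deduced. Lemma 5.2 is meant to verify the
hypothesis for norms. Criticality comes from a limit of subgradients of $h$ at
moving points. The linear rate has a separate proof, by a recursion that couples
distances with function values. A hierarchy for fractional problems appears in
\cite{YuanFrac}, also under a weak convexity assumption.

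\textbf{\textit{(ii)}} Regularity. Tseng \cite{Tseng} showed that coordinate
directions suffice to test stationarity of a differentiable function plus a
separable one. This property is also used in the analysis of block majorization
methods \cite{RHL}.

\textbf{\textit{(iii)}} Positive spanning sets. Beck and Hallak \cite{BH} showed
that, for a smooth function minus a convex one on a polyhedron, it suffices to test
finitely many directions that positively span the feasible directions; see also
\cite{ACV,GH2}. The principle that a concave term cannot hide a descent direction
from such a test is theirs. It already yields the middle inclusion of the hierarchy
when $h$ is zero or the indicator of a box. One could reach general $h$ by combining
separability with the sublinearity of $g'(x;\cdot)$. Our Lemma \ref{lem:avg} is a
counterpart of this principle for function values. It needs no spanning sets and no
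structure theory of directional derivatives. It also holds for long steps from
nonstationary points, which is why it gives the rate as well.

\textbf{\textit{(iv)}} Error bounds. Combining sufficient decrease with an estimate
of the remaining cost is the scheme of Luo and Tseng \cite{LT}; see \cite{PN} for
nonconvex random coordinate descent. Testing each subproblem at one coordinate of a
comparison point and then averaging is also a known device \cite{RT}, used for DC
problems with linearized $g$ in \cite{MHSY}. We use both ideas.

\section{Coordinate Descent for DC Minimization}\label{sect:alg}

Fix $\theta\ge0$ and put $\bar c_i\triangleq c_i+\theta$. For $x\in\dom F$, the model
of the change in $F$ along coordinate $i$ is
\begin{equation}\label{eq:model}
m_i(x,\eta)\triangleq\nabla_if(x)\,\eta+\tfrac{\bar c_i}{2}\eta^2
+[h_i(x_i+\eta)-h_i(x_i)]-[g(x+\eta e_i)-g(x)].
\end{equation}
In the notation of \cite{Yuan} this is $\mathcal M_i(x,\eta)-\mathcal M_i(x,0)$, so
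the minimizers are the same. We have $m_i(x,0)=0$, and \eqref{eq:lip} gives
\begin{equation}\label{eq:major}
F(x+\eta e_i)-F(x)+\tfrac\theta2\eta^2\le m_i(x,\eta).
\end{equation}

\noindent$\blacktriangleright$ \textbf{The method CD-SNCA} \cite{Yuan}. Given
$\theta>0$ and $x^0\in\dom F$, repeat for $t=0,1,\dots$:
\begin{itemize}
\item[\textbf{(S1)}] Draw $i$ uniformly from $\{1,\dots,n\}$, independently of the past.
\item[\textbf{(S2)}] Compute $\eta^t_i\in\arg\min_\eta m_i(x^t,\eta)$.
\item[\textbf{(S3)}] Put $x^{t+1}=x^t+\eta^t_ie_i$.
\end{itemize}

\noindent\textbf{Remarks.} \textbf{\textit{(i)}} For $\theta>0$ the function
$m_i(x,\cdot)$ is lower semicontinuous, and it is coercive by \eqref{eq:major}. Its
minimizers therefore form a nonempty closed set. Ties are broken by any fixed rule.
\textbf{\textit{(ii)}} We write $\eta^t\in\R^n$ for the vector of all $n$ candidate
steps at $x^t$, and $\E_t$ for expectation conditional on the draws that produced
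$x^t$.

\section{Theoretical Analysis}\label{sect:theory}

We state the results here and prove them in Section \ref{sect:proof} of the
Appendix. There is only one lemma.

\begin{lemma}\label{lem:avg}
\textbf{(Averaging Inequality).} Let $\varphi\triangleq f+h$. For all $x\in\dom F$
and $d\in\R^n$,
\begin{equation}\label{eq:avg}
\sum_{i=1}^nm_i(x,d_i)\le\varphi(x+d)-\varphi(x)
-n\,[\,g(x+d/n)-g(x)\,]+\tfrac12\|d\|_{\bar c}^2 .
\end{equation}
\end{lemma}

\subsection{Optimality Analysis}\label{sect:opt}

The three notions of stationarity are those of \cite{Yuan}.

\begin{definition}
(Stationary Points) A point $x\in\dom F$ is
\begin{itemize}
\item a \emph{critical point} if $0\in\nabla f(x)+\partial h(x)-\partial g(x)$;
\item a \emph{directional point} if $F'(x;y-x)\ge0$ for all $y\in\dom F$;
\item a \emph{coordinate-wise stationary point} if $\eta=0$ minimizes every
$m_i(x,\cdot)$, that is, if $m_i(x,\eta)\ge0$ for all $i$ and $\eta$.
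\end{itemize}
\end{definition}

Let $\{\check x\}$, $\{\grave x\}$ and $\{\ddot x\}$ denote these three sets, in this
order, and let $\{\bar x\}$ denote the set of global minimizers.

\begin{theorem}\label{thm:hier}
\textbf{(Optimality Hierarchy).} For every $\theta\ge0$,
\[
\{\bar x\}\overset{\textbf{(a)}}{\subseteq}\{\ddot x\}
\overset{\textbf{(b)}}{\subseteq}\{\grave x\}
\overset{\textbf{(c)}}{\subseteq}\{\check x\}.
\]
\end{theorem}

\noindent\textbf{Remarks.} \textbf{\textit{(i)}} This is \cite[Theorem 5.8]{Yuan}
with its extra hypothesis removed. \textbf{\textit{(ii)}} The substance is
\textbf{(b)}. The right side of \eqref{eq:avg} samples $\varphi$ and $g$ at
different step lengths along the same ray, and a directional derivative does not
see this difference. Inclusion \textbf{(a)} is immediate, as in \cite{Yuan}, and
\textbf{(c)} is well known \cite{PRA}. We prove all three.

\subsection{Convergence Analysis}\label{sect:conv}

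From now on $\theta>0$. With $a_i(x)\triangleq\dist(0,\arg\min_\eta m_i(x,\eta))$,
the two residuals of \cite{Yuan} are
\[
\mathcal S(x)\triangleq\frac1n\sum_{i=1}^na_i(x)^2,\qquad
\mathcal R(x)\triangleq\frac1n\sum_{i=1}^na_i(x).
\]
Both vanish exactly on the set $\mathcal X$ of coordinate-wise stationary points, and
$\mathcal R^2\le\mathcal S$. A point with $\mathcal S(x)\le\epsilon$ is called an
$\epsilon$-approximate coordinate-wise stationary point.

\begin{theorem}\label{thm:global}
\textbf{(Global Convergence).} The iterates of CD-SNCA have these properties.
\textbf{(a)} $F(x^{t+1})-F(x^t)\le-\frac\theta2\|x^{t+1}-x^t\|^2$.
\textbf{(b)} $\min_{0\le t<T}\E[\mathcal S(x^t)]\le\epsilon$ for every positive
integer $T\ge2(F(x^0)-F(\bar x))/(\theta\epsilon)$.
\textbf{(c)} Almost surely, every cluster point of $(x^t)$ lies in $\mathcal X$.
\end{theorem}

\noindent\textbf{Remarks.} Parts \textbf{(a)} and \textbf{(b)} give
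\cite[Theorem 5.11(a)]{Yuan}, whose bound on $T$ has an additional factor $n$.

\medskip
The linear rate uses two further conditions from \cite{Yuan}.

\begin{definition}\label{def:bn}
(Bounded Nonconvexity) The function $-g$ is \emph{locally $\rho$-bounded nonconvex}
at $x$ if, for $v\in\partial g(x)$,
\begin{equation}\label{eq:bn}
g(x+d)\le g(x)+\la v,d\ra+\tfrac\rho2\|d\|^2\qquad\text{for all }d.
\end{equation}
It is \emph{globally $\rho$-bounded nonconvex} if this holds at every $x$.
\end{definition}

\noindent\textbf{Remarks.} \textbf{\textit{(i)}} Together with the subgradient
inequality, \eqref{eq:bn} forces $g$ to be differentiable at $x$. In particular,
\cite[Lemma 5.2]{Yuan} does not hold at the kinks of a norm.
\textbf{\textit{(ii)}} In the global case, $\frac\rho2\|\cdot\|^2-g$ has a supporting
affine minorant at every point, so it is convex.

\begin{assumption}\label{ass:lt}
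(Luo-Tseng Error Bound) There are $\delta,\varrho>0$ such that
$\dist(x,\mathcal X)\le\delta\mathcal R(x)$ for all $x$ with $F(x)\le F(x^0)$ and
$\mathcal R(x)\le\varrho$.
\end{assumption}

\begin{theorem}\label{thm:rate}
\textbf{(Convergence Rate).} Let $-g$ be globally $\rho$-bounded nonconvex. Fix
$\ddot x\in\mathcal X$, and put $q^t\triangleq F(x^t)-F(\ddot x)$ and
$\mathcal L\triangleq\{u:F(u)\le F(\ddot x)\}$. For $\delta>0$, put
\[
\bar\rho\triangleq\frac{\rho}{\min(\bar c)},\qquad
\lambda\triangleq1+\Big(1-\frac1n\Big)\bar\rho,\qquad
\kappa_0\triangleq\max(\bar c)\frac{\delta^2}{\theta},\qquad
K_*\triangleq n+\lambda\kappa_0 .
\]
Then
\begin{equation}\label{eq:rate}
\E_t[q^{t+1}]\le\Big(1-\frac1K\Big)q^t
\quad\text{and}\quad
\E[q^{t+1}]\le\Big(1-\frac1K\Big)^{t+1}q^0\qquad\text{for all }t\ge0
\end{equation}
in each of the following cases.

\textbf{(a)} All iterates satisfy $\dist(x^t,\mathcal L)\le\delta\mathcal R(x^t)$,
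and $K\ge K_*$.

\textbf{(b)} Assumption \ref{ass:lt} holds, $\ddot x$ maximizes $F$ over
$\mathcal X$, and $K\ge\max\{K_*,\,2q^0/(\theta\varrho^2)\}$.
\end{theorem}

\noindent\textbf{Remarks.} \textbf{\textit{(i)}} Put $\varpi=1-\bar\rho$,
$\gamma=1+\rho/\theta$ and $\kappa_1=n\kappa_0(\varpi+\bar\rho/n)+\gamma$. The rate
in \cite[Theorem 5.13(b)]{Yuan} is the second bound of \eqref{eq:rate} with
$K=n\kappa_1$, under the restriction $\varpi\ge0$. Its proof uses the error bound in
the form $\|x^t-\ddot x\|\le\delta\mathcal R(x^t)$ for all $t$, which implies the
distance condition in \textbf{(a)}. When $\varpi\ge0$ we have
$n\varpi+\bar\rho\ge1$ and $\lambda\le2-1/n\le n$, so
\[
n\kappa_1=n\gamma+n\kappa_0(n\varpi+\bar\rho)\ge n+n\kappa_0\ge K_* .
\]
Hence \textbf{(a)} contains that rate. It also applies when $\varpi<0$, where the
subproblems may be nonconvex.

\textbf{\textit{(ii)}} Under Assumption \ref{ass:lt} alone, the printed theorem is
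false (Section \ref{sect:counter}). If some point of $\mathcal X$ has a larger value
than $\ddot x$, a run started there may stay there, with $q^t=q^0>0$. So \textbf{(b)}
covers exactly the reference points for which \eqref{eq:rate} can hold for all starts
and tie-breaking rules. Since $\delta$ may be enlarged in Assumption \ref{ass:lt},
the maximum in \textbf{(b)} can always be made equal to $K_*$. If $F$ is constant on
$\mathcal X$, then \textbf{(b)} gives Q-linear convergence in expectation to the
optimal value.

\textbf{\textit{(iii)}} The paper \cite{Yuan} also analyzes, for comparison, a
variant that linearizes $g$. We do not treat that variant.

\appendix
\section*{Appendix}

Section \ref{sect:proof} contains the proofs. Section \ref{sect:disc} examines the
printed rate theorem and is not used in them.

\section{Mathematical Proofs}\label{sect:proof}

\subsection{Proof for Lemma \ref{lem:avg}}

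\begin{proof}
Sum \eqref{eq:model} over $i$ with $\eta=d_i$. Since $h$ is separable,
\[
\sum_im_i(x,d_i)=\la\nabla f(x),d\ra+\tfrac12\|d\|_{\bar c}^2+h(x+d)-h(x)
-\sum_i[g(x+d_ie_i)-g(x)].
\]
Convexity of $f$ gives $\la\nabla f(x),d\ra\le f(x+d)-f(x)$. The points $x+d_ie_i$
have mean $x+d/n$, so convexity of $g$ gives $\sum_ig(x+d_ie_i)\ge n\,g(x+d/n)$.
\end{proof}

\subsection{Proof for Theorem \ref{thm:hier}}

\begin{proof}
\textbf{(a)} If $x$ minimizes $F$, then \eqref{eq:major} gives
$m_i(x,\eta)\ge F(x+\eta e_i)-F(x)\ge0$.

\textbf{(b)} Let $x$ be coordinate-wise stationary, $y\in\dom F$ and $w=y-x$. The
left side of \eqref{eq:avg} is nonnegative. Take $d=\tau w$ with $0<\tau\le1$ and
divide by $\tau$:
\[
0\le\frac{\varphi(x+\tau w)-\varphi(x)}{\tau}
-\frac{g(x+\frac\tau nw)-g(x)}{\tau/n}+\frac\tau2\|w\|_{\bar c}^2 .
\]
As $\tau\downarrow0$, the right side tends to $\varphi'(x;w)-g'(x;w)=F'(x;w)$.

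\textbf{(c)} Let $x$ be a directional point and pick $v\in\partial g(x)$. For
$y\in\dom h$ we have $g'(x;y-x)\ge\la v,y-x\ra$ and $h'(x;y-x)\le h(y)-h(x)$, so
\[
0\le F'(x;y-x)\le h(y)-h(x)-\la v-\nabla f(x),\,y-x\ra .
\]
Thus $v-\nabla f(x)\in\partial h(x)$, and $x$ is critical.
\end{proof}

\subsection{Proof for Theorem \ref{thm:global}}

\begin{proof}
\textbf{(a)} Combine \eqref{eq:major} with $m_i(x^t,\eta_i^t)\le m_i(x^t,0)=0$.

\textbf{(b)} Let $\Delta^t\triangleq F(x^t)-\E_t[F(x^{t+1})]$. Sum \eqref{eq:major}
over $i$ at $(x^t,\eta_i^t)$, and use the minimality of each $\eta_i^t$:
\begin{equation}\label{eq:test}
-n\Delta^t+\tfrac\theta2\|\eta^t\|^2\le\sum_im_i(x^t,\eta^t_i)\le\sum_im_i(x^t,d_i)
\qquad\text{for all }d\in\R^n .
\end{equation}
Since $|\eta_i^t|\ge a_i(x^t)$, the choice $d=0$ gives
\begin{equation}\label{eq:dec}
\Delta^t\ge\tfrac\theta2\,\mathcal S(x^t)\ge\tfrac\theta2\,\mathcal R(x^t)^2 .
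\end{equation}
The claim follows because $\sum_{t<T}\E[\Delta^t]$ telescopes and is at most
$F(x^0)-F(\bar x)$.

\textbf{(c)} The same bound shows that $\sum_t\Delta^t<\infty$ almost surely. Fix
such a run and a cluster point $x$. Then $x\in\dom F$, because $F$ is lower
semicontinuous. For $s\in\dom h_i$, the choice $d=(s-x_i^t)e_i$ in \eqref{eq:test}
gives $m_i(x^t,s-x_i^t)\ge-n\Delta^t\to0$. By \eqref{eq:model}, the map
$z\mapsto m_i(z,s-z_i)$ is a continuous function minus $h_i(z_i)$, so it is upper
semicontinuous. Hence $m_i(x,s-x_i)\ge0$. For $s\notin\dom h_i$ this value is
$+\infty$.
\end{proof}

\subsection{Proof for Theorem \ref{thm:rate}}

\begin{proof}
Let $x,u\in\dom F$ and $d=u-x$. The function
$\psi(s)=\frac\rho2\|d\|^2s^2-g(x+sd)+g(x)$ is convex and vanishes at $0$. Thus
$n\psi(1/n)\le\psi(1)$, that is,
\[
-n\,[g(x+d/n)-g(x)]\le-[g(u)-g(x)]+\big(1-\tfrac1n\big)\tfrac\rho2\|d\|^2 .
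\]
Since $\rho\|d\|^2\le\bar\rho\|d\|_{\bar c}^2$, Lemma \ref{lem:avg} gives
\begin{equation}\label{eq:compare}
\sum_im_i(x,u_i-x_i)\le F(u)-F(x)+\tfrac\lambda2\|u-x\|_{\bar c}^2 .
\end{equation}
Whenever $\dist(x^t,\mathcal L)\le\delta\mathcal R(x^t)$, we therefore have
\[
q^t\overset{(i)}{\le}n\Delta^t+\tfrac\lambda2\max(\bar c)\dist(x^t,\mathcal L)^2
\overset{(ii)}{\le}(n+\lambda\kappa_0)\Delta^t\le K\Delta^t,
\]
where step $(i)$ inserts \eqref{eq:compare} into \eqref{eq:test} and takes the
infimum over $u\in\mathcal L$; step $(ii)$ uses the distance bound and
\eqref{eq:dec}.

In case \textbf{(a)} this applies at every iteration. In case \textbf{(b)} it applies
when $\mathcal R(x^t)\le\varrho$, because $\mathcal X\subseteq\mathcal L$ and
$F(x^t)\le F(x^0)$. If instead $\mathcal R(x^t)>\varrho$, then \eqref{eq:dec} gives
$K\Delta^t\ge K\theta\varrho^2/2\ge q^0\ge q^t$.

So $\E_t[q^{t+1}]=q^t-\Delta^t\le(1-1/K)q^t$ in both cases. As $K\ge1$, we may take
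expectations and iterate.
\end{proof}

\section{Discussions}\label{sect:disc}

Let $r^t\triangleq\frac12\|x^t-\ddot x\|_{\bar c}^2$, and recall that
$\varpi=1-\bar\rho$ and $\gamma=1+\rho/\theta$. For an arbitrary
$\ddot x\in\mathcal X$, part (a) of \cite[Theorem 5.13]{Yuan} asserts the recursion
\begin{equation}\label{eq:printed}
\varpi\,\E_t[r^{t+1}]+\gamma\,\E_t[q^{t+1}]
\le\big(\varpi+\tfrac{\bar\rho}n\big)r^t+\big(\gamma-\tfrac1n\big)q^t ,
\end{equation}
and part (b) deduces the linear rate from it. We show that both fail as printed, and
then repair the recursion.

\subsection{A Counterexample to the Printed Rate Theorem}\label{sect:counter}

Take $n=2$, $f=0$, $c=0$, $\theta=4$, and
\[
h_i(s)=2\max(s^2-1,0),\qquad g(x)=\tfrac12(x_1+x_2)^2 .
\]
Then $\rho=2$, $\bar\rho=\varpi=\frac12$ and $\gamma=\frac32$. Since
$F(x)\ge\sum_i(h_i(x_i)-x_i^2)\ge-2=F(1,1)$, the point $\ddot x=(1,1)$ is a global
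minimizer, and so it lies in $\mathcal X$. The subproblems are strongly convex. With
$\{i,j\}=\{1,2\}$, the new value $s$ of coordinate $i$ is the unique solution of
\begin{equation}\label{eq:step}
4x_i+x_j\in3s+\partial h_i(s).
\end{equation}

\noindent$\bullet$ \textbf{The error bound holds.} By \eqref{eq:step}, the step vector
$\eta(x)$ is affine on each of finitely many closed polyhedra covering $\R^2$, and
$\mathcal R=\frac12\|\eta\|_1$. Hoffman's bound \cite{Hoff} says that the distance to a
nonempty polyhedron $\{z:Az\le b\}$ is at most a constant times
$\|\max(Ax-b,0)\|$. It gives $\dist(x,\mathcal X)\le\delta\mathcal R(x)$ on every
piece that contains a zero of $\eta$. On any other piece, minimizing $\mathcal R$ is a
linear program, so the minimum is attained and is positive. With $\varrho$ below these
minima, Assumption \ref{ass:lt} holds for every $x^0$.

\smallskip\noindent$\bullet$ \textbf{The rate fails.} From $x^0=0$ all steps are zero,
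so $q^t=2$ for all $t$.

\smallskip\noindent$\bullet$ \textbf{The recursion fails.} Let $x^0=(3a,3a)$ with
$0<a<2/23$. By \eqref{eq:step}, $x^1$ is $(5a,3a)$ or $(3a,5a)$. In either case
\[
q^0=2-18a^2,\quad q^1=2-32a^2,\quad r^0=4(1-3a)^2,\quad r^1=2(1-3a)^2+2(1-5a)^2 .
\]
The left side of \eqref{eq:printed} is $5-16a-14a^2$ and the right side is
$5-18a+9a^2$. The left side is larger by $2a-23a^2>0$.

\subsection{A Corrected Recursion}

Let $-g$ be globally $\rho$-bounded nonconvex. We show that \eqref{eq:printed} holds
once $\bar\rho/n$ is replaced by $(2-1/n)\bar\rho/n$.

The function $m_i(x,\eta)-\frac12(\bar c_i-\rho)\eta^2$ is convex in $\eta$, and
$\bar c_i-\rho\ge\varpi\bar c_i$. In particular, the subproblems are convex when
$\varpi\ge0$, as stated in \cite{Yuan}. With $d=\ddot x-x^t$, we have
\[
m_i(x^t,\eta_i^t)+\tfrac{\varpi\bar c_i}2(d_i-\eta_i^t)^2\le m_i(x^t,d_i),
\]
by strong convexity if $\varpi>0$ and by minimality otherwise. Sum over $i$. Use the
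first inequality of \eqref{eq:test} on the left, \eqref{eq:compare} on the right, and
the identity $\frac12\|d-\eta^t\|_{\bar c}^2=n\E_t[r^{t+1}]-(n-1)r^t$. After division
by $n$,
\[
\varpi\,\E_t[r^{t+1}]+\E_t[q^{t+1}]
\le\Big(\varpi+\big(2-\tfrac1n\big)\tfrac{\bar\rho}n\Big)r^t
+\big(1-\tfrac1n\big)q^t .
\]
Adding $(\gamma-1)\E_t[q^{t+1}]\le(\gamma-1)q^t$ gives the corrected recursion.

\end{document}
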